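# The sample complexity of logistic regression with unknown weight groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logistic models whose $n$ weights equal $s$ group centers, with at most $r$ exceptions, are considered. Korzeń, Jaroszewicz and Klęsk bounded their sample complexity by a quantity quadratic in $n$ when the groups are fixed in advance, and left the case of unknown groups open. Here both sample complexities are determined up to logarithmic factors, without assuming that the model is correct. For excess risk $\epsilon$, known groups require $(s+r)/\epsilon$ examples. Unknown groups require a further $\min\{t\eta,n\eta^2\}/\epsilon$, where $t$ counts the attributes with a nonzero center, $\eta=\min\{1,\tau/\epsilon\}$, and $\tau$ measures the noise within groups. In the hidden variable model with groups of equal size, this additional cost tends to zero as $n$ grows. The main tool is an oracle inequality for misspecified logistic regression in which the noise enters through the Frobenius norm of its second moment matrix rather than the trace.

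*Keywords:* logistic regression, weight grouping, sample complexity, improper learning, minimax bounds

## 1. Introduction

Variable selection lets logistic regression learn from a number of examples logarithmic in the number $n$ of attributes (Ng, 2004). When many attributes are noisy copies of one another, averaging them can be preferable to selecting a few. Korzeń et al. (2013) designed the Laplace Extremal Mixture (LEM) prior for this purpose. It pulls the weights towards $s$ adjustable centers.

Their Theorem 5.4 concerns a simplified LEM in which the assignment of weights to centers is fixed. Suppose that the attributes, centers and bias are bounded, and that $r$ weights deviate from their centers, each by at most $K_{\theta^*}$. The theorem gives excess risk $\epsilon$ with probability $1-\delta$ from a sample of order

$$n^2\,(s\log n+s\log s)\cdot\mathrm{poly}\big(r,K_{\theta^*},\log(1/\delta),1/\epsilon\big).\tag{1}$$

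They argue that the factor $n^2$ disappears in a hidden variable model once the correct groups have been found. For free assignments they indicate a cost of order $n\log n$ and leave the analysis open.

We remove the factor $n^2$, the boundedness assumptions and the fixed assignment, and we prove matching lower bounds (Theorem 4.2). Our predictor is an average of clipped logistic models. Some such relaxation is necessary, because a learner that returns a single logistic model needs at least $n/4$ examples even for one known group (Proposition 4.3). We now describe the closest earlier results and how ours differ.

Hazan et al. (2014) showed that returning a logistic model is costly when the weights are large, and Foster et al. (2018) showed that mixtures avoid this cost. Qian et al. (2024) obtained expected excess risk $O(k\log m/m)$ from $m$ examples in dimension $k$ with no boundedness assumption. Applied to the group sums, their result already removes $n^2$ from (1), in expectation, when $r=0$. Our bound for known groups is a sparse, high-probability counterpart. Our main contribution concerns unknown groups.

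The ridge predictor of Mourtada & Gaïffas (2022) does not need the groups. Its bound is governed by $\sum_j\lambda_j/(\lambda_j+\lambda)$, where $\lambda_j$ are the eigenvalues of the second moment matrix and $\lambda$ is the penalty. In the notation of the abstract, this costs $n\eta/\epsilon$ examples. Our inequality involves the *squares* of the small eigenvalues and gives $n\eta^2/\epsilon$. Squared eigenvalues are familiar from well-specified fixed-design logistic regression (Bach, 2010) and from least squares with sub-Gaussian design (Tsigler & Bartlett, 2023). Here the design is random, the labels are arbitrary, and only second moments are assumed.

For linear regression in sub-Gaussian factor models, Bing et al. (2021) bound the risk of principal component regression by roughly $s/m+\tau(1+n/m)$. This again costs $n\eta/\epsilon$ examples, and they improve on it under conditions that make the groups identifiable. Bing & Wegkamp (2023) study classification error in latent Gaussian mixtures. Cornacchia & Massoulié (2026) obtain sample sizes polylogarithmic in $n$ for a constant number of binary hidden variables, with independent noise and a signal-to-noise condition. Our upper bounds assume no independence, separation or eigenvalue gap, and the groups need not be recoverable.

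Section 2 defines the problem, Section 3 describes the algorithm, Section 4 states the results and Section 5 concludes. All proofs are in Appendix A.

## 2. Motivation and the model

Examples $(x,d)\in\mathbb R^n\times\{0,1\}$ are drawn independently from a distribution $P$ with $E\|x\|^2<\infty$. We write $Pg=E\,g(x,d)$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The letter $C$ denotes absolute constants that may change between occurrences.

A predictor $p:\mathbb R^n\to[0,1]$ has risk

$$L(p)=P\,\ell(p(x),d),\qquad \ell(p,d)=-d\log p-(1-d)\log(1-p).$$

Let $y(f)=1/(1+e^{-f})$ and $l(f,d)=\ell(y(f),d)$. As a function of $f$, the loss $l$ is nonnegative, convex and 1-Lipschitz, with $l''\le1/4$.

A *grouped model* has a bias $b$ and weights

$$w=\bar w+\theta,\qquad \bar w_j=c_{\kappa(j)},$$

where $\kappa:\{1,\dots,n\}\to\{1,\dots,s\}$ assigns attributes to groups and $\theta$ has at most $r$ nonzero entries. The size of group $k$ is $n_k$.

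For a subspace $V\subseteq\mathbb R^n$, write $x=z+x^\perp$ with $z\in V$ and $x^\perp\perp V$, and put $\Sigma_V=P[x^\perp x^{\perp T}]$. Let $V_\kappa$ be the space of vectors that are constant on each group. For this space, $x^\perp$ lists the deviations of the attributes from their group averages. We describe a problem by numbers $t$, $B>0$ and $\sigma>0$ such that

$$\#\{j:\bar w_j\ne0\}\le t,\qquad \|\bar w\|\le B,\qquad \|\Sigma_{V_\kappa}\|\le\sigma^2,\tag{2}$$

and we set

$$\tau=\sigma^2B^2,\qquad \eta=\min\{1,\tau/\epsilon\}.$$

Conditions (2) add no assumption to those behind (1). If $\|x\|_\infty\le1$ and $|c_k|\le K_c$, they hold with $t=n$, $B^2=nK_c^2$ and $\sigma^2=n$.

The parameter $\tau$ is much smaller in the *hidden variable model* of Korzeń et al. (2013, Section 2). There $x_j=H_{\kappa(j)}+\xi_j$ with independent hidden variables $H_k$. The noise terms are centered, have equal variances within groups, and are uncorrelated with one another, with the $H_k$ and with the label. Since $x^\perp=\xi^\perp$, we may take for $\sigma^2$ the largest noise variance. If $A_k=n_kc_k$ is the coefficient of the $k$-th group average, then $B=\|\bar w\|$ gives

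$$\tau=\sigma^2\sum_kA_k^2/n_k.\tag{3}$$

Define $m_{\rm known}$ and $m_{\rm unknown}$ as the least sample sizes for which some learner guarantees

$$\Pr\big\{L(\hat p)\le L(y(w^Tx+b))+\epsilon\big\}\ge1-\delta\tag{4}$$

for every distribution and grouped model satisfying (2). In both cases the learner knows the numerical parameters. It is given $\kappa$ only in the first case.

## 3. The learning algorithm

The algorithm does not search for the groups. It repeatedly builds a candidate from the residuals of its current predictor and moves halfway towards that candidate. Steps of this type go back to greedy mixture estimation (Li & Barron, 1999) and the star algorithm (Audibert, 2007).

Fix $\epsilon\le1/e$ and put $T=\log(1/\epsilon)$. Let $[f]_T$ denote $f$ clipped to $[-T,T]$. All our predictors take values in $[y(-T),y(T)]$, and

$$l([f]_T,d)\le\min\{l(f,d)+\epsilon,\;T+1\}.\tag{5}$$

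### 3.1. Comparing two predictors

For the current predictor $p$ and a candidate $q$, define

$$\Delta_q=\ell(q(x),d)-\ell(p(x),d),\qquad J_q=\log\cosh(\Delta_q/2),\qquad G_q=\tfrac12(\Delta_q-J_q).$$

Since $-\log\frac{1+e^{-\Delta}}2=\frac\Delta2-\log\cosh\frac\Delta2$, we have

$$L\big(\tfrac{p+q}2\big)-L(p)=PG_q-\tfrac12PJ_q.\tag{6}$$

Integrating $\tanh a\ge a/(1+a)$ gives $\log\cosh(a/2)\ge a^2/(8+4a)$ for $a\ge0$. Also $|p-q|\le|\Delta_q|\le T$ and $J_q\le|\Delta_q|/2$. Hence

$$|G_q|\le\tfrac34T,\qquad G_q^2\le12\,TJ_q,\qquad (p-q)^2\le12J_q.\tag{7}$$

### 3.2. The update step

The step uses a parameter $\lambda\in(0,\infty]$ and a class $\mathcal U$ of affine functions of $x$. We assume that $\mathcal U$ is a union of $M$ linear spaces of dimension at most $k$.

Given $p$ and $N$, draw three fresh batches of $N$ examples, indexed consecutively. Put $\alpha_i^0=0$ on the first batch and $\alpha_i^0=d_i-p(x_i)$ on the second. For $u\in\mathcal U$ and $\alpha\in\mathbb R^{2N}$, let

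$$f_{u,\alpha}(x)=u(x)+\frac1{\lambda N}\sum_{i=1}^{2N}(\alpha_i^0+\alpha_i)\,x_i^Tx,\qquad q_{u,\alpha}=y([f_{u,\alpha}]_T).\tag{8}$$

Let $P_N$ denote the mean over the third batch. Choose $(u,\alpha)$ that minimizes, to within $\epsilon$,

$$P_NG_{q_{u,\alpha}}+\frac{\|\alpha\|^2}{400N},\tag{9}$$

and return $\mathrm{Step}(p,N)=(p+q_{u,\alpha})/2$. The objective is continuous, so the choice can be made measurably from a countable dense set.

### 3.3. The final algorithm

Let $R=\lceil\log_2(2/\delta)\rceil$, $D=\lceil\log_2(1/\epsilon)\rceil$ and $N_j=\lceil(2/3)^{D-j}N\rceil$. The algorithm in Figure 1 makes $R$ independent runs and then combines them.

```
for i = 1..R:
    p_i := 1/2
    for j = 1..D:  p_i := Step(p_i, N_j)
p := 1/2
for j = 1..D:
    draw R*N_j fresh examples
    choose q in {p_1,...,p_R} with the least sample mean of G_q
    p := (p+q)/2
return p
```

*Figure 1: The learning algorithm.*

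## 4. Theoretical properties

### 4.1. An oracle inequality

**Theorem 4.1.** *Let $0<\epsilon\le1/e$ and $0<\delta\le1/2$. Fix $u^*\in\mathcal U$, $w^*\in\mathbb R^n$ and a subspace $V$ of dimension at most $s$, where $s\ge1$. Put $K=k+s$ and*

$$\Gamma=T\Big(K\log\frac K\epsilon+\log M\Big)+\frac{\|\Sigma_V\|_F^2}{\lambda^2},\qquad L^*=L\big(y(u^*+w^{*T}x)\big)+\frac\lambda2\|w^*\|^2.$$

*If $N\ge\Gamma/\epsilon$, the algorithm uses at most $CN\log(1/\delta)$ examples, and with probability at least $1-\delta$ its output satisfies $L(\hat p)\le L^*+C\epsilon$. For $\lambda=\infty$ the same holds with $w^*=0$ and the terms containing $\lambda$ omitted.*

The proof is in Appendices A.1–A.3. The algorithm is not told $V$, and the magnitude of $x$ along $V$ does not appear in the bound. Suppose that $V$ is spanned by the eigenvectors of $P[xx^T]$ with eigenvalues $\lambda_j>\lambda$. Then the spectrum enters through $\sum_j\min\{1,\lambda_j^2/\lambda^2\}$, with logarithmic factors only on the terms equal to one.

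### 4.2. Sample complexity for known and unknown groups

The following is our main result. We read $r\log(en/r)$ as zero when $r=0$.

**Theorem 4.2.** *There is an absolute constant $\epsilon_0>0$ with the following property. Let $3\le s\le t\le n$, $0\le r\le n$, $0<\epsilon\le\epsilon_0$ and $0<\delta\le1/200$, and put*

$$\Gamma_0=\log\frac1\epsilon\,\Big(s\log\frac s\epsilon+r\log\frac n\epsilon\Big).$$

*Then*

$$\frac{s+r\log(en/r)}{C\epsilon}\le m_{\rm known}\le\frac{C\,\Gamma_0}\epsilon\log\frac1\delta,\tag{10}$$

$$m_{\rm unknown}\le\frac C\epsilon\log\frac1\delta\cdot\min\Big\{\Gamma_0+\frac{n\tau^2}{\epsilon^2},\;(s+r+t\eta)\log\frac1\epsilon\log\frac n\epsilon\Big\},\tag{11}$$

$$m_{\rm unknown}\ge\frac{s+r\log(en/r)+\min\{t\eta,\,n\eta^2\}}{C\epsilon}.\tag{12}$$

*The upper bounds do not need the restriction $3\le s\le t$.*

The proof is in Appendices A.4 and A.5. Up to logarithmic factors, the theorem says that

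$$m_{\rm known}\asymp\frac{s+r}\epsilon,\qquad m_{\rm unknown}\asymp\frac{s+r+\min\{t\eta,\,n\eta^2\}}\epsilon.$$

The cost of not knowing the groups therefore has three regimes.

| Accuracy | Additional examples | Attained by |
|---|---|---|
| $\epsilon\le\tau$ | $t/\epsilon$ | selecting all relevant attributes |
| $\tau\le\epsilon\le\tau n/t$ | $t\tau/\epsilon^2$ | selecting a fraction of each group |
| $\epsilon\ge\tau n/t$ | $n\tau^2/\epsilon^3$ | averaging over all attributes through (8) |

For fixed $\delta$, the term in the last row appears in both bounds without any logarithmic factor. The lower bound for all three rows is proved within the hidden variable model, for a grouped model that minimizes the risk over all $(w,b)\in\mathbb R^{n+1}$.

The next observation, in the spirit of Hazan et al. (2014), shows why the output cannot be a single logistic model.

**Proposition 4.3.** *Let $n\ge2$, $s=1$, $r=0$, $\epsilon\le0.1$ and $\delta\le1/4$. Suppose that a learner always returns a predictor $y(\hat w^Tx+\hat b)$, and satisfies (4) whenever $\|x\|_\infty\le1$, $|c_1|\le1$ and $b=0$. Then it needs at least $n/4$ examples.*

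### 4.3. Attribute averaging in the hidden variable model

Substituting (3) into (11) gives the following.

**Corollary 4.4.** *Consider the hidden variable model with $s$ unknown groups of equal size, noise variances at most $\sigma^2$, $r=0$ and $\sum_kA_k^2\le A^2$. Then (4) can be guaranteed with*

$$C\Big(\frac s\epsilon\log\frac1\epsilon\log\frac s\epsilon+\frac{\sigma^4s^2A^4}{n\,\epsilon^3}\Big)\log\frac1\delta$$

*examples.*

This bound decreases with $n$. Once $n\ge s\sigma^4A^4/\epsilon^2$, it has the same order as our bound for known groups. By comparison, the cost $n\eta/\epsilon$ of the ridge and principal component bounds equals $\sigma^2sA^2/\epsilon^2$ for all large $n$.

## 5. Conclusions and future research

We have determined the sample complexity of grouped logistic regression up to logarithmic factors, whether or not the groups are known. With no control of the noise within groups, the unknown assignment costs about as much as one free parameter per relevant attribute. With large groups of noisy copies it costs almost nothing.

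The guarantees concern the algorithm of Section 3 and not the LEM optimizer. Problem (9) is nonconvex, and we make no claim about running time. It remains open whether the bound $n\tau^2/\epsilon^3$ can be attained in polynomial time at this level of generality, and what the exact logarithmic factors are.

## Appendix A. Proofs

In A.1 and A.2 we analyze one call of $\mathrm{Step}(p,N)$, with $p$ fixed and $N\ge1$ arbitrary. We write $\mathrm{Rem}$ for any nonnegative random variable whose expectation is at most $C(\Gamma/N+\epsilon)$, and call it a *remainder*. We often use

$$E(X-a)_+\le\frac{EX^2}{4a}\qquad(a>0).\tag{A.1}$$

In each application, $a=0$ forces $X=0$, so that case is trivial.

### Appendix A.1. Existence of a good candidate

The first lemma is a population version of the row reweighting of Cohen et al. (2015).

**Lemma A.1.** *Let $z$ be a square-integrable random vector in a space of dimension at most $s$, and let $\mu>0$. There is a function $\omega=\omega(z)\in[0,1]$ such that $\Pr(\omega<1)\le s/\mu$ and $\omega zz^T\preceq\mu E[\omega zz^T]$ almost surely.*

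*Proof.* Work in the span of the support of $z$. Put

$$\omega_0=1,\qquad Q_i=\mu E[\omega_izz^T],\qquad \omega_{i+1}=1/\max\{1,z^TQ_i^{-1}z\}.$$

Each $\omega_i$ is positive, so each $Q_i$ is invertible. By induction, both sequences are nonincreasing. Let $\omega=\lim\omega_i$. Passing to the limit in $\omega_{i+1}zz^T\preceq Q_i$ gives the matrix inequality. Moreover,

$$\Pr(\omega_{i+1}<1)\le E[\omega_{i+1}z^TQ_i^{-1}z]=\operatorname{tr}(Q_i^{-1}Q_{i+1})/\mu\le s/\mu,$$

and these events increase to $\{\omega<1\}$. ∎

**Lemma A.2.** *There are an event $\mathcal A$ and a vector $\tilde\alpha$, both determined by the first two batches, such that $\Pr(\mathcal A^c)\le\epsilon^2$ and, on $\mathcal A$, the candidate $\tilde q=q_{u^*,\tilde\alpha}$ satisfies*

$$L(\tilde q)\le L^*+\mathrm{Rem},\qquad \|\tilde\alpha\|^2/N\le96\,PJ_{\tilde q}+\mathrm{Rem}.$$

*Proof.* For $\lambda=\infty$, take $\tilde\alpha=0$ and use (5). Now let $\lambda<\infty$. We write a population ridge solution as an expectation and approximate it on the second batch. The first batch is then used, in the manner of control variates, to cancel the error along $V$ exactly.

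*The population solution.* Apply Lemma A.1 to the projection $z$ of $x$ onto $V$, with $\mu=N/(8\log(s/\epsilon^2))$. Then $(T+1)P(1-\omega)\le C\Gamma/N$. Let $w_0$ minimize

$$P[\omega\,l(u^*+w^Tx,d)]+\tfrac\lambda2\|w\|^2.$$

Put $f_0=u^*+w_0^Tx$, $q_0=y(f_0)$ and $\rho=d-q_0(x)$, so that $|\rho|\le1$. Stationarity and comparison with $w^*$ give

$$\lambda w_0=P[\omega\rho x],\qquad P[\omega\,l(f_0,d)]\le L^*-\tfrac\lambda2\|w_0\|^2.\tag{A.2}$$

*The event.* Let $S=P[\omega zz^T]$, $\hat S=\frac1N\sum_{i\le N}\omega(z_i)z_iz_i^T$ and $\mathcal A=\{\hat S\succeq S/2\}$. Almost surely $\omega z$ lies in the range of $S$, and all inverses below are taken on this range.

We use the matrix Chernoff bound (Tropp, 2012). If independent positive semidefinite matrices of order at most $s$ have norms at most $\mu$, and their sum has mean $NI$, then the least eigenvalue of the sum is below $N/2$ with probability at most $se^{-N/(8\mu)}$. Applied to the matrices $S^{-1/2}\omega(z_i)z_iz_i^TS^{-1/2}$, this gives $\Pr(\mathcal A^c)\le\epsilon^2$.

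*The coefficients.* Let $P'$ denote the mean over the second batch, and put $g=(P'-P)[\omega\rho z]$. Then $E[gg^T]\preceq S/N$. Set $\tilde\alpha=0$ off $\mathcal A$. On $\mathcal A$, set

$$\tilde\alpha_i=-\omega(z_i)z_i^T\hat S^{-1}g\quad(i\le N),\qquad \tilde\alpha_i=\omega(z_i)\rho_i-\alpha_i^0\quad(N<i\le2N).$$

Let $\mathbf Z$ have rows $\omega(z_i)z_i^T$ for $i\le N$, so that $\mathbf Z^T\mathbf Z\preceq N\hat S$. Conditionally on a first batch in $\mathcal A$, the second moment matrix of $(\tilde\alpha_i)_{i\le N}$ is at most

$$\tfrac1N\mathbf Z\hat S^{-1}S\hat S^{-1}\mathbf Z^T\preceq\tfrac2N\mathbf Z\hat S^{-1}\mathbf Z^T\preceq2I,\tag{A.3}$$

and it has rank at most $s$.

Write $f_{u^*,\tilde\alpha}=f_0+\zeta^Tx$, with $\zeta$ read off from (8). We have $\frac1N\sum_{i\le N}\tilde\alpha_iz_i=-g$. By (A.2), the components of $\zeta$ along $V$ therefore cancel, and

$$\lambda\zeta=(P'-P)[\omega\rho x^\perp]+\frac1N\sum_{i\le N}\tilde\alpha_ix_i^\perp.$$

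The second moment matrix of the first term is at most $\Sigma_V/N$. By (A.3), that of the second term is at most $2\Sigma_V/N$. Since $\zeta\perp V$, it follows that

$$E[1_{\mathcal A}\zeta\zeta^T]\preceq\frac{6\Sigma_V}{\lambda^2N},\qquad E\big[1_{\mathcal A}P(\zeta^Tx)^2\big]=E[1_{\mathcal A}\zeta^T\Sigma_V\zeta]\le\frac{6\|\Sigma_V\|_F^2}{\lambda^2N}.\tag{A.4}$$

*The risk.* By (5), (A.2) and $l''\le1/4$, on $\mathcal A$ we have

$$\begin{aligned}L(\tilde q)&\le P[\omega\,l(f_0+\zeta^Tx,d)]+\epsilon+(T+1)P(1-\omega)\\&\le L^*+\big(-\lambda w_0^T\zeta-\tfrac\lambda2\|w_0\|^2\big)_++\tfrac18P(\zeta^Tx)^2+\mathrm{Rem}.\end{aligned}$$

By (A.1) and (A.4), the positive part restricted to $\mathcal A$ has expectation at most

$$\frac{3\|\Sigma_V\|}{\lambda N}\le\frac3N\Big(1+\frac{\|\Sigma_V\|_F^2}{\lambda^2}\Big).$$

Together with (A.4), this proves the first claim.

*The penalty.* By (A.3) and the rank bound, $E\sum_{i\le N}\tilde\alpha_i^2\le2s$. On the second batch,

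$$\tilde\alpha_i=p(x_i)-q_0(x_i)-(1-\omega(z_i))\rho_i.$$

The variance of $P'(p-q_0)^2$ is at most $P(p-q_0)^2/N$, so (A.1) gives $P'(p-q_0)^2\le2P(p-q_0)^2+\mathrm{Rem}$. Hence

$$\|\tilde\alpha\|^2/N\le4P(p-q_0)^2+\mathrm{Rem}\le8P(p-\tilde q)^2+8P(\tilde q-q_0)^2+\mathrm{Rem}.$$

The first term on the right is at most $96PJ_{\tilde q}$ by (7). The second is a remainder on $\mathcal A$ by (A.4), because $|\tilde q-q_0|\le\epsilon+|\zeta^Tx|/4$. ∎

### Appendix A.2. A uniform deviation bound

We use three standard facts. Here $\nu_1,\dots,\nu_N$ are independent uniform signs.

* **Contraction.** For 1-Lipschitz functions $F_j$ and any bounded set of vectors $v$, we have $E\sup_v\sum_j\nu_jF_j(v_j)\le E\sup_v\sum_j\nu_jv_j$ (Boucheron et al., 2013, Theorem 11.6).
* **Concentration.** A convex $\Lambda$-Lipschitz function of the signs exceeds its mean by more than $a$ with probability at most $e^{-a^2/(8\Lambda^2)}$ (ibid., Theorem 6.10).
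* **Covering.** An affine subspace of $\mathbb R^N$ of dimension at most $K$, clipped coordinatewise to $[-U,U]$, has pseudodimension at most $K$. It therefore has an $\epsilon$-cover of size at most $e(K+1)(4eU/\epsilon)^K$ in the metric $\frac1N\|\cdot\|_1$ (Anthony & Bartlett, 1999, Theorems 11.3, 11.4 and 18.4).

The proof of the next lemma starts with the offset symmetrization of Liang et al. (2015).

**Lemma A.3.** *The positive part of*

$$Z=\sup_{u,\alpha}\Big\{(P-P_N)G_{q_{u,\alpha}}-\tfrac12PJ_{q_{u,\alpha}}-\frac{\|\alpha\|^2}{400N}\Big\}$$

*is a remainder.*

*Proof.* Condition on the first two batches, and let $j$ range over the third. Put $F=G-G^2/(48T)$. By (7), we have $|F|\le T$, $F^2\le2G^2$ and

$$(P-P_N)G-\tfrac12PJ\le(P-P_N)G-\frac{PG^2}{24T}=(P-P_N)F-\frac{(P+P_N)G^2}{48T}.$$

Let $F_j(f)$ be the value of $F$ at example $j$ when the candidate's unclipped logit there is $f$. It is 1-Lipschitz, because $|\partial G/\partial\Delta|\le3/4$ and $|\partial F/\partial G|\le25/24$. Put $\Theta_j=\nu_jF_j-F_j^2/(96T)$.

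Replace $P$ by the mean over an independent batch, apply Jensen's inequality, and exchange paired examples at random. This gives

$$EZ_+\le\frac2N\,E\Big[\sup_{u,\alpha}\sum_j\Theta_j(f_{u,\alpha}(x_j))-\frac{\|\alpha\|^2}{800}\Big]_+.\tag{A.5}$$

Each $\Theta_j$ is 2-Lipschitz, bounded in absolute value by $2T$, and constant on each side of $[-T,T]$.

Now condition on the third batch too. Put

$$\phi_j=\frac1{\lambda N}\big(x_i^{\perp T}x_j\big)_{i\le2N},\qquad \Psi=\sum_j\|\phi_j\|^2.$$

Averaged over all three batches, $E\Psi=2\|\Sigma_V\|_F^2/\lambda^2$. By (8), $f_{u,\alpha}(x_j)=v_j+\alpha^T\phi_j$, where $v$ belongs to a fixed union of $M$ affine spaces of dimension at most $K$. We enlarge the supremum by letting $v$ and $\alpha$ vary independently.

*Reduction to finitely many $v$.* Let $U=T+80\sqrt{T\Psi}$. Clipping $v_j$ to $[-U,U]$ can change $\Theta_j(v_j+\alpha^T\phi_j)$ only if $|\alpha^T\phi_j|>80\sqrt{T\Psi}$. There are at most $\|\alpha\|^2/(6400T)$ such indices, so the sum changes by at most $\|\alpha\|^2/1600$.

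Let $\mathcal N$ be an $\epsilon$-cover of the clipped vectors. The supremum in (A.5) is at most $2N\epsilon+\max_{v\in\mathcal N}W_v$, where

$$W_v=\sup_\alpha\Big\{\sum_j\nu_jF_j(v_j+\alpha^T\phi_j)-\Omega_v(\alpha)\Big\},\qquad \Omega_v(\alpha)=\sum_j\frac{F_j(v_j+\alpha^T\phi_j)^2}{96T}+\frac{\|\alpha\|^2}{1600}.$$

The covering bound and the inequality $TK\log(1+\Psi)\le TK\log(TK)+\Psi$ let us choose $\mathcal N$ with

$$T\log|\mathcal N|\le C\big(T\log M+TK\log(K/\epsilon)+\Psi\big).\tag{A.6}$$

*A fixed $v$.* Let $X_a$ be the supremum of $\sum_j\nu_jF_j(v_j+\alpha^T\phi_j)$ over $\{\alpha:\Omega_v(\alpha)\le a\}$, ignoring empty sets. Contraction gives $E_\nu X_a\le40\sqrt{a\Psi}$, which is at most $a/4$ when $a\ge C\Psi$. As a function of the signs, $X_a$ is convex and $\sqrt{96Ta}$-Lipschitz. Hence, for such $a$,

$$\Pr\nolimits_\nu(X_a>a/2)\le e^{-a/(CT)}.$$

Suppose that $W_v>a$. Take $\alpha$ witnessing this, and take $i\ge0$ with $2^ia\le a+\Omega_v(\alpha)<2^{i+1}a$. Then $X_{2^{i+1}a}>2^ia$. Summing over $i$ gives

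$$\Pr\nolimits_\nu(W_v>a)\le2e^{-a/(CT)}\qquad\text{for }a\ge C(\Psi+T).$$

A union bound and integration yield

$$E_\nu\max_{v\in\mathcal N}(W_v)_+\le C(\Psi+T+T\log|\mathcal N|).$$

Insert (A.6) and average over the batches. Then (A.5) gives $EZ_+\le C(\Gamma/N+\epsilon)$. ∎

### Appendix A.3. Proof of Theorem 4.1

*One step.* Let $p'=\mathrm{Step}(p,N)$. The candidate $\tilde q$ is independent of the third batch, so (7) and (A.1) give

$$P_NG_{\tilde q}\le PG_{\tilde q}+\tfrac14PJ_{\tilde q}+\mathrm{Rem}.$$

On $\mathcal A$, we apply (6), Lemma A.3 and the near-minimality in (9), and then Lemma A.2:

$$\begin{aligned}L(p')-L(p)&\le P_NG_{\tilde q}+\frac{\|\tilde\alpha\|^2}{400N}+\mathrm{Rem}\\&\le PG_{\tilde q}+\tfrac12PJ_{\tilde q}+\mathrm{Rem}\\&=\tfrac12\big(L(\tilde q)-L(p)\big)+\mathrm{Rem}\le\tfrac12\big(L^*-L(p)\big)+\mathrm{Rem}.\end{aligned}$$

Off $\mathcal A$ we have $L(p')\le T+1$, and $(T+1)1_{\mathcal A^c}$ is a remainder. So in all cases

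$$L(p')-L^*\le\tfrac12\big(L(p)-L^*\big)+\mathrm{Rem}.$$

*One run.* Iterate this inequality with batch sizes $N_1,\dots,N_D$, conditioning on the past each time. Since remainders are nonnegative,

$$E\big(L(p_i)-L^*\big)_+\le2^{-D}\log2+C\sum_{j=1}^D2^{-(D-j)}\Big(\frac\Gamma{N_j}+\epsilon\Big)\le C\epsilon.$$

By Markov's inequality, each run has $L(p_i)\le L^*+C\epsilon$ with probability at least $1/2$. With probability at least $1-\delta/2$, the best run $q^*$ therefore has this property.

*Combining the runs.* Put $a_j=\log(2^{D-j+3}R/\delta)$. Use Bernstein's inequality with (7), and a union bound over stages and candidates. With probability at least $1-\delta/2$, at every stage $j$ the sample mean of every $G_q$ is within

$$\tfrac12PJ_q+\frac{CTa_j}{RN_j}$$

of $PG_q$. By (6) and the choice of $q$, stage $j$ then turns $p$ into a predictor $p'$ with

$$L(p')-L(p)\le PG_{q^*}+\tfrac12PJ_{q^*}+\frac{CTa_j}{RN_j}=\tfrac12\big(L(q^*)-L(p)\big)+\frac{CTa_j}{RN_j}.$$

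Since $\sum_j(3/4)^{D-j}a_j\le CR$, iteration gives $L(\hat p)-L(q^*)\le\epsilon+CT/N\le C\epsilon$. The algorithm uses $4R\sum_jN_j\le4R(3N+D)\le CN\log(1/\delta)$ examples. ∎

### Appendix A.4. Upper bounds in Theorem 4.2

Each argument gives excess risk $C\epsilon$. Replacing $\epsilon$ by $\epsilon/C$ changes only the constants.

*Known groups.* Take $\lambda=\infty$ and $V=\{0\}$. Let $\mathcal U$ be the union of the $\binom nr$ spaces spanned by the constant function, the $s$ group sums and $r$ attributes. It contains the logit of the grouped model, and $\Gamma\le C\Gamma_0$. This gives the upper bound in (10).

*Unknown groups, averaging.* Let $\mathcal U$ consist of the affine functions of at most $r$ attributes, and let $\lambda=\epsilon/B^2$. Neither choice depends on $\kappa$. Apply Theorem 4.1 with $u^*=\theta^Tx+b$, $w^*=\bar w$ and $V=V_\kappa$. We have $\lambda\|w^*\|^2\le\epsilon$ and

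$$\|\Sigma_V\|_F^2/\lambda^2\le n\sigma^4B^4/\epsilon^2=n\tau^2/\epsilon^2.$$

This gives the first bound in (11).

*Unknown groups, selection.* We apply Maurey's sampling argument (Pisier, 1981) within each group. If $\eta=1$, put $w'=\bar w$. Otherwise, in each nonempty group with $c_k\ne0$, choose a uniformly random subset of $t_k=\lceil\eta n_k\rceil$ attributes. Let $w'$ equal $c_kn_k/t_k$ on this subset and zero on all unchosen attributes.

The vector $w'-\bar w$ has mean zero and is orthogonal to $V_\kappa$. Hence $\|w'-\bar w\|^2\le\|w'\|^2\le B^2/\eta$. Since $l''\le1/4$, replacing $\bar w$ by $w'$ increases the risk on average by at most $\tau/(8\eta)=\epsilon/8$.

In either case, some model with at most $s+r+t\eta$ nonzero weights has risk at most $\epsilon/8$ above that of the grouped model. Apply Theorem 4.1 with $\lambda=\infty$ and $V=\{0\}$ to the affine functions of that many attributes (or of all $n$, if that is fewer). This gives the second bound in (11). ∎

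### Appendix A.5. Lower bounds in Theorem 4.2

**Known groups.** This is a standard Fano argument. Let $\nu$ be a vector of independent signs. Let $\mathcal V$ be a set of at least two unit vectors with pairwise distances at least $1/2$. For $v\in\mathcal V$, generate the label from the logit $f_v=a\,v^T\nu$. Here $a=C_1\sqrt\epsilon$ for a large constant $C_1$, and $\epsilon_0$ is small enough that $a\le1$. The Kullback–Leibler divergence between two such distributions is at most $a^2/2$.

We have $E(f_v-f_{v'})^4\le3\big(E(f_v-f_{v'})^2\big)^2$ and $\Pr(\max\{|f_v|,|f_{v'}|\}>5)\le2/25$. By the Cauchy–Schwarz inequality, this event carries less than half of $E(f_v-f_{v'})^2$. Therefore, for $v\ne v'$,

$$E\big(y(f_v)-y(f_{v'})\big)^2\ge y'(5)^2a^2/8>2\epsilon.$$

By Pinsker's inequality, excess risk at most $\epsilon$ implies $E(\hat p-y(f_v))^2\le\epsilon/2$, which identifies $v$. Fano's inequality then gives $m\ge\log|\mathcal V|/(C\epsilon)$.

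We use this twice.

* Let $s-1$ singleton groups carry the coordinates of $\nu/B$, and let all other attributes vanish and have center zero. Then (2) holds, and a packing of the sphere gives $\log|\mathcal V|\ge s/C$.
* If $r\ge1$, let $x=\sigma\nu$ and $\bar w=0$. The Varshamov–Gilbert bound gives a set of $r$-sparse vectors with $\log|\mathcal V|\ge r\log(en/r)/C$.

This proves the lower bound in (10), which also applies to $m_{\rm unknown}$.

**Unknown groups.** Decreasing $t$ by one if necessary, we assume that $t$ is even. We also assume $t\eta\ge18432$, since otherwise (12) follows from (10). Put

$$\beta=64\epsilon\le\tfrac12,\qquad \gamma^2=\frac{4608}{t\eta}\le\tfrac14,\qquad q=\lfloor2n/t\rfloor\ge2.$$

*The distributions.* Form $t/2$ disjoint blocks of $q$ attributes, each indexed cyclically. Independently in each block, choose a uniform position $i$, and place attribute $i$ in group 1 and attribute $i+1$ in group 2. All remaining attributes form group 3.

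Let $h_1,h_2$ be independent Bernoulli($\beta$) variables, let $h_3=0$, and put $h=h_1-h_2$. If $h_1=h_2=0$, set $x=0$. Otherwise, let the $x_j\in\{-1,1\}$ be conditionally independent with means $\gamma h_{\kappa(j)}$. Given $(h_1,h_2)$, let $Y=2d-1$ be independent of $x$ with mean $h/2$. This is a hidden variable model with $H_k=\gamma h_k$ and noise variances at most $2\beta$.

*The optimal model.* Put

$$W=\frac2{\gamma t}\Big(\sum_{\kappa(j)=1}x_j-\sum_{\kappa(j)=2}x_j\Big).$$

Given $(h_1,h_2)$, it has mean $h$ and variance at most $4/(\gamma^2t)\le1$. Hence $E[YW]\ge\beta/2$ and $EW^2\le4\beta$. From $l(f,d)\le\log2-Yf/2+f^2/8$ we obtain

$$L(y(W/4))\le\log2-\beta/32=\log2-2\epsilon.\tag{A.7}$$

The distribution is invariant under permutations within groups, under sign changes in group 3, and under exchanging groups 1 and 2 while flipping the label. By convexity, minimizing the risk over all $(w,b)$ reduces to minimizing over logits $aW$.

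Given $h=0$, the risk of such a logit is at least $\log2$. Given $h\ne0$, it is at least $|a|/4$, because each label has conditional probability at least $1/4$, $l(f,0)+l(f,1)\ge|f|$, and $E[\,|W|\mid h\ne0]\ge1$. So the minimum is attained, at some $|a|\le4\log2<3$.

The optimal model is thus a grouped model with $\theta=0$, at most $t$ nonzero weights, and $\|\bar w\|^2\le B_0^2:=36/(\gamma^2t)$. Since $2\beta B_0^2=\epsilon\eta\le\tau$, multiplying $x$ by $B_0/B$ makes (2) hold. This known rescaling does not affect the learning problem, so we omit it below.

*What a successful learner must do.* Let $g=2\hat p-1$ and

$$\mathcal D=E[g(x)\mid h=1]-E[g(x)\mid h=-1],$$

where the expectations are over a new example. Then

$$\log2-L(\hat p)=E\log(1+Yg)\le E[Yg]=\tfrac12\beta(1-\beta)\mathcal D.$$

By (A.7), success in (4) implies $\mathcal D\ge1/32$, while always $\mathcal D\ge-2$. As $\delta\le1/200$, averaging over $\kappa$, the sample and any randomness of the learner gives $E\mathcal D\ge1/50$.

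Reveal $(h_1,h_2)$ for every training example. Let $Q_+$ and $Q_-$ be the posterior predictive laws of a new $x$ given $h=1$ and $h=-1$. Since $|g|\le1$, Pinsker's and Jensen's inequalities give $E\mathcal D\le\sqrt{2E\,\mathrm{KL}(Q_+\|Q_-)}$. Thus

$$E\,\mathrm{KL}(Q_+\|Q_-)\ge1/5000.\tag{A.8}$$

*What the sample reveals.* The positions in different blocks remain independent under the posterior. Fix a block. Let $P_i$ be the joint law of its $m$ training observations and the revealed hidden variables when its position is $i$.

In one example, changing the position has no effect unless $h_1+h_2>0$. In that case it alters the laws of at most four independent signs, each with $\chi^2$-divergence at most $\gamma^2/(1-\gamma^2)\le4\gamma^2/3$. As $(1+4\gamma^2/3)^4\le1+9\gamma^2$, we get

$$\chi^2(P_i\|P_{i'})\le\chi:=e^{18\beta\gamma^2m}-1.$$

Let $\pi_i$ be the posterior probability of position $i$, and let $\bar P=\frac1q\sum_iP_i$. By convexity of the $\chi^2$-divergence,

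$$E\sum_i(\pi_i-1/q)^2=\frac1{q^2}\sum_i\chi^2(P_i\|\bar P)\le\frac\chi q.$$

Both $Q_+$ and $Q_-$ are products over the blocks, and they are uniform on the remaining attributes. On our block, their densities with respect to uniform signs are

$$1+\gamma\sum_i\pi_ix_i\qquad\text{and}\qquad1+\gamma\sum_i\pi_ix_{i+1}.$$

Both densities are at least $1/2$. Bounding KL by $\chi^2$, the block contributes at most

$$2\gamma^2\sum_i(\pi_i-\pi_{i-1})^2\le8\gamma^2\sum_i(\pi_i-1/q)^2.$$

Summing over the $t/2$ blocks and using $q\ge n/t$, we find

$$E\,\mathrm{KL}(Q_+\|Q_-)\le\frac{4t\gamma^2\chi}q\le\frac{Ct\chi}{n\eta}.$$

With (A.8), this gives $\chi\ge n\eta/(Ct)$. Therefore

$$m\ge\frac1{18\beta\gamma^2}\log\Big(1+\frac{n\eta}{Ct}\Big)\ge\frac{\min\{t\eta,\,n\eta^2\}}{C\epsilon}.$$

Together with (10), this proves (12). ∎

### Appendix A.6. Proof of Proposition 4.3

Let $Y=2d-1$ be a uniform sign. Under $P_0$, all attributes equal $Y/n$. Under $P_1$, they all equal $Y/n$ with probability $1-2/n$, and they all equal $-Y$ otherwise. Put $a=\sum_j\hat w_j$. By symmetry and convexity, a nonzero bias cannot reduce the risk under either distribution.

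If $a\le n/2$, the risk under $P_0$ is at least $\log(1+e^{-1/2})>0.47$, whereas the model with $c_1=1$ has risk below $0.32$. If $a>n/2$, the risk under $P_1$ exceeds $2a/n>1$, whereas the model with $c_1=0$ has risk $\log2$.

The event $\{a>n/2\}$ must therefore have probability at least $3/4$ under $P_0$ and at most $1/4$ under $P_1$. The total variation distance between the two laws of the sample is at most $2m/n$, so $m\ge n/4$. ∎

## References

Anthony, M., & Bartlett, P. L. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. In *Advances in Neural Information Processing Systems 20*.

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, *4*, 384–414.

Bing, X., Bunea, F., Strimas-Mackey, S., & Wegkamp, M. (2021). Prediction under latent factor regression: adaptive PCR, interpolating predictors and beyond. *Journal of Machine Learning Research*, *22*. arXiv:2007.10050.

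Bing, X., & Wegkamp, M. (2023). Optimal discriminant analysis in high-dimensional latent factor models. *Annals of Statistics*, *51*. arXiv:2210.12862.

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., & Sidford, A. (2015). Uniform sampling for matrix approximation. In *Innovations in Theoretical Computer Science*.

Cornacchia, E., & Massoulié, L. (2026). Learning with shallow neural networks on cluster-structured features. arXiv:2605.14927.

Foster, D. J., Kale, S., Luo, H., Mohri, M., & Sridharan, K. (2018). Logistic regression: the importance of being improper. In *Conference on Learning Theory*.

Hazan, E., Koren, T., & Levy, K. Y. (2014). Logistic regression: tight bounds for stochastic and online optimization. In *Conference on Learning Theory*.

Korzeń, M., Jaroszewicz, S., & Klęsk, P. (2013). Logistic regression with weight grouping priors. *Computational Statistics & Data Analysis*, *64*.

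Li, J. Q., & Barron, A. R. (1999). Mixture density estimation. In *Advances in Neural Information Processing Systems 12*.

Liang, T., Rakhlin, A., & Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. In *Conference on Learning Theory*.

Mourtada, J., & Gaïffas, S. (2022). An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. *Journal of Machine Learning Research*, *23*. arXiv:1912.10784.

Ng, A. Y. (2004). Feature selection, L1 vs. L2 regularization, and rotational invariance. In *International Conference on Machine Learning*.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Qian, J., Rakhlin, A., & Zhivotovskiy, N. (2024). Refined risk bounds for unbounded losses via transductive priors. arXiv:2410.21621.

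Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, *12*, 389–434.

Tsigler, A., & Bartlett, P. L. (2023). Benign overfitting in ridge regression. *Journal of Machine Learning Research*, *24*.
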